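# Solver calls versus rounds in block decomposition methods for degree-dependent spanning tree problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The Minimum Branch Vertices and Minimum Degree Sum spanning tree problems can be solved by calling a solver on the blocks of the graph, from the leaf blocks inwards. The first problem takes one call per block and the second at most two. We ask how many rounds of simultaneous calls are needed when each block has a prescribed budget of calls. The methods considered are deterministic, exact and polynomial-time outside the solver, and each call optimizes over one block with an arbitrary cost on the degrees of its articulation vertices. For these methods, assuming NP ⊄ P/poly, we determine the minimum number of rounds for every block-cutpoint graph. The result covers all budgets for the first problem and all powers of two for the second. On graphs with $a$ blocks, the known budgets require $\lceil a/2\rceil$ rounds in the worst case, and doubling them reduces this to $\lceil\log_2(a/3+1)\rceil$. With $13a$ calls in total, $(1+o(1))\log a/\log\log a$ rounds suffice, and no number of calls polynomial in $a$ does asymptotically better.

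**Keywords** Spanning tree · Articulation vertex · Block-cutpoint graph · Adaptivity · Lower bound

## 1 Introduction

A vertex of a spanning tree (ST) is a leaf if it has degree one and a branch vertex if it has degree at least three. Three NP-hard problems arise from these notions. The Minimum Leaves problem (ML) minimizes the number of leaves. The Minimum Branch Vertices problem (MBV), due to Gargano et al. [6], minimizes the number of branch vertices. The Minimum Degree Sum problem (MDS), due to Cerulli et al. [4], minimizes the sum of their degrees. Cerrone et al. [3] studied the relations among the three.

Melo et al. [13] split the MBV at vertices whose removal leaves at least three components, since these are branch vertices in every ST. Landete, Marín and Sainz-Pardo [11] showed how to split all three problems at every articulation vertex. For the ML their subproblems, one per block, are independent. For the MBV they solve one subproblem per block and for the MDS at most two, but each subproblem is defined from the solutions of earlier ones. The blocks are therefore taken in layers, starting at the leaves of the block-cutpoint graph, and the number of layers can be linear. Later structural work on these and related problems has concentrated on running times under width parameters; see Gargano and Rescigno [7] and Bojikian et al. [1].

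Whether one subproblem must wait for another is also studied in kernelization. Jansen [9] raised the question for long paths and cycles. Witteveen et al. [16] separated several kinds of oracle access using problems built for that purpose, and Burjons and Rossmanith [2] gave conditional lower bounds for conjunctive and disjunctive kernels. These works allow more general queries than ours, and they do not determine numbers of rounds for the problems above. We know of no earlier lower bound for the decomposition in [11].

This article determines how far that decomposition can be improved. We consider deterministic polynomial-time methods that see the whole graph and may call an exact solver on single blocks, with any cost on the degrees of the articulation vertices. Block $B$ may be called $s_B$ times. Consider the process that repeatedly discards every block $B$ from which undiscarded blocks can be reached in at most $d_B$ directions, crossing only articulation vertices that lie in exactly two blocks. Assuming NP ⊄ P/poly, we prove that for every block-cutpoint graph the minimum number of rounds equals the duration of this process, where

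- $d_B=\lfloor\log_2 s_B\rfloor+1$ for the MBV, and
- $d_B=\log_2 s_B$ for the MDS, if the budgets are powers of two.

With the budgets of [11] the process removes leaves, so their order is optimal when every articulation vertex lies in two blocks. With twice those budgets, logarithmically many rounds always suffice.

The algorithm combines the tie-breaking device of [11] with tree contraction in the manner of Miller and Reif [14]. The main contribution is the matching lower bound. Its instances resemble the tree evaluation problem [5], and the argument advances one level per round, as in pointer chasing [15]. To deal with methods that can read the instance, we use a minimax argument found in Lipton and Young [12] and Impagliazzo [8]. Polynomial-time algorithms that receive a limited number of solutions from an oracle were studied earlier by Krajíček et al. [10].

Section 2 defines the methods, Sect. 3 gives the algorithm and Sect. 4 proves the lower bound. Section 5 derives bounds in terms of the number of blocks, and Sect. 6 concludes.

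## 2 Basic concepts

Let $G$ be a simple connected graph with at least two vertices. The degree of $v$ in a tree $T$ is $\delta(v,T)$. We write $[\cdot]$ for the indicator of a condition and $\triangle$ for symmetric difference.

The *blocks* of $G$ are its bridges and its maximal 2-connected subgraphs, and $a$ is their number. The set of articulation vertices of $G$ in a block $B$ is $C_B$. The *block-cutpoint graph* $\mathrm{BC}(G)$ is the tree that joins each $B$ to the members of $C_B$. The STs of $G$ are exactly the unions of one ST $T_B$ of each block.

An articulation vertex that lies in exactly two blocks is a *link*. The *link forest* $F$ has the blocks as nodes and the links as edges. If $c$ links $B$ and $B'$, the *side behind* $c$, seen from $B$, is the component of $F-c$ containing $B'$.

In a tree with $b$ branch vertices and $\ell$ leaves, the degrees of the branch vertices add up to $2b+\ell-2$, because $\sum_v(\delta(v,T)-2)=-2$. Both problems therefore minimize $\lambda b+\mu\ell$, where

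$$(\lambda,\mu)=(1,0)\ \text{ for the MBV},\qquad(\lambda,\mu)=(2,1)\ \text{ for the MDS}.$$

For an ST $T$ of a block $B$, let $w(T)$ be $\lambda$ times its number of branch vertices outside $C_B$ plus $\mu$ times its number of leaves outside $C_B$. The *pattern* of $T$ is $S(T)=\{c\in C_B:\delta(c,T)\ge2\}$.

An articulation vertex is never a leaf of an ST of $G$, and it is always a branch vertex if it is not a link. Up to an additive constant, the objective is thus

$$\sum_B w(T_B)+\lambda\sum_{c=BB'\in E(F)}[c\in S(T_B)\cup S(T_{B'})].\tag{1}$$

A *call* consists of a block $B$ and a rational-valued function $\pi$ of the degrees of the vertices in $C_B$, given by a circuit. The solver returns an ST of $B$ that minimizes $w+\pi$. All the auxiliary problems of [11] are calls. Indeed, degree constraints can be imposed through large penalties, and for the MDS the degree sum of the branch vertices outside $C_B$ differs from $w$ by a function of the degrees in $C_B$.

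A *block method* is a deterministic algorithm that receives $G$, runs in polynomial time apart from the solver, and submits its calls in *rounds*. All calls of a round are fixed before any of them is answered. The method must find the optimal value whichever optimal trees the solver returns. It has *budgets* $s_B$ if it calls each block $B$ at most $s_B$ times in total. Our algorithm also produces an optimal tree, while the lower bound holds for the value alone.

Given integer *thresholds* $d_B\ge0$, let $R_0$ be the set of all blocks and

$$R_i=\{B\in R_{i-1}:\text{ more than }d_B\text{ sides behind links of }B\text{ meet }R_{i-1}\}.\tag{2}$$

These sets depend only on $\mathrm{BC}(G)$ and the thresholds.

## 3 Solving the blocks in rounds

A block can be solved before its neighbors if we keep a tree for each way in which they may behave. By (1), this behavior is one bit per link. For the MBV one of the bits can be ignored, by the tie-breaking idea of [11]. We assume $d_B\ge1$ for that problem.

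**Algorithm 1**

1. For $i=1,2,\dots$, while $R_{i-1}\ne\emptyset$, do the following simultaneously for all $B\in R_{i-1}\setminus R_i$.

   (a) Let $O$ be the set of links of $B$ whose sides meet $R_{i-1}$. Call the other links of $B$ *closed*. Every block behind a closed link already has a list of trees.

   (b) For each closed link $c$ and each $u\in\{0,1\}$, consider the terms of (1) that belong to $c$ and to the side behind it, with $[c\in S(T_B)]=u$. Let $\phi_c(u)$ be their minimum over the listed trees.

   (c) For $U\subseteq O$ define, as a function of the pattern $S$,
   $$\pi_U(S)=\sum_{c\text{ closed}}\phi_c([c\in S])+\lambda\,|S\cap(O\setminus U)|.$$

   (d) For the MDS, or if $O=\emptyset$, call $B$ with every $\pi_U$. Otherwise fix $o\in O$ and call $B$ with $(\pi_U+\pi_{U\cup\{o\}})/2$ for every $U\subseteq O\setminus\{o\}$. The returned trees form the list of $B$.

2. Minimize (1) over the listed trees.

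Steps 1(b) and 2 are dynamic programs on the forest $F$. They take time polynomial in the size of $G$ and the number of calls.

*Example 1* Let $F$ consist of a central block with three chains of $m$ blocks attached. With all thresholds equal to one, the chains are consumed from their ends and $m+1$ rounds are used. With thresholds equal to two, all chain blocks are solved in the first round and the center in the second. If the threshold of the center is then raised to three, one round suffices.

**Proposition 1** *If $R_r=\emptyset$, Algorithm 1 finds an optimal tree in at most $r$ rounds. It calls $B$ at most $2^{d_B-1}$ times for the MBV and at most $2^{d_B}$ times for the MDS.*

*Proof* The counts follow from $|O|\le d_B$.

The list of $B$ contains a minimizer of $w+\pi_U$ for every $U\subseteq O$. Only the averaged calls need an argument. If $g$ is the objective of such a call, then $w+\pi_U=\lceil g\rceil$ and $w+\pi_{U\cup\{o\}}=\lfloor g\rfloor$, so a minimizer of $g$ minimizes both.

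Now restrict the blocks to their lists one at a time, in the order of the rounds. Take an optimal selection of trees just before $B$ is restricted. Let $U$ consist of the links in $O$ that belong to the pattern of the neighboring tree. Replace $T_B$ by the listed minimizer of $w+\pi_U$, and replace the trees behind the closed links by listed trees attaining the corresponding values $\phi_c$. This does not increase (1). Hence no restriction changes the optimal value. □

## 4 Lower bounds

We first build blocks with prescribed costs and arrange them so that they pass bits to one another. We then hide their costs from polynomial-time algorithms.

### 4.1 Blocks with prescribed costs

Let $H$ be a graph on the disjoint union of a set $C_B$ of *terminals* and a set $W$. Each terminal has at most one neighbor, which lies in $W$. Each vertex of $W$ is *heavy*, with weight two, or *light*, with weight one. Light vertices are allowed only for the MDS.

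For $S\subseteq C_B$, a set $I\subseteq W$ is *$S$-admissible* if it is independent in $H$ and has no neighbor in $C_B\setminus S$. Let $\beta(S)$ be the maximum weight of such a set.

**Proposition 2** *From $H$ one can compute in polynomial time an integer $K$ and a 2-connected graph $B$, in which the terminals have degree two, such that for all $S\subseteq C_B$*

$$\min\{w(T):S(T)=S\}=K-\tfrac{\lambda}{2}\beta(S).$$

*A minimizing tree can be built in polynomial time from $S$ and an $S$-admissible set of maximum weight.*

*Proof* The *principal* vertices of $B$ are those of $H$ and three *hubs* $z_1,z_2,z_3$. No two of them are adjacent in $B$. A *connector* between two principal vertices is a new vertex adjacent to just these two. Add:

- five connectors between every two hubs;
- one connector for each edge of $H$;
- one connector from each vertex of $H$ to $z_1$;
- one connector to $z_2$ from each vertex of $W$ and from each terminal isolated in $H$;
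- for each $v\in W$, a new path $t_1t_2t_3$, its *tail*, with $t_1,t_3$ adjacent to $v$ and $t_2$ adjacent to $z_1$;
- for each light $v$, a new path $y_1y_2y_3y_4$, with $y_1,y_4$ adjacent to $v$ and $y_2,y_3$ adjacent to $z_1$.

The graph is obtained from a cycle through the hubs by repeatedly adding paths between distinct existing vertices, so it is 2-connected.

Let $T$ be an ST with pattern $S$, rooted at $z_1$. Let $I$ consist of the vertices $v\in W$ such that neither $v$ nor the middle vertex of its tail is a branch vertex. For $v\in I$, the vertices $t_1,t_3$ cannot both be children of $t_2$. One of them is therefore the only child of $v$. A terminal outside $S$ has no child. Since every connector has a parent, $I$ is $S$-admissible.

Two hubs of degree at most two cannot reach all five connectors between them, so at least two hubs are branch vertices. The number $b$ of branch vertices outside $C_B$ thus satisfies

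$$b\ge2+|W|-|I|.\tag{3}$$

Let $N$ be the number of principal vertices, $Y$ the set of the other vertices, and $e$ the number of edges of $T$ inside $Y$. The degrees in $Y$ add up to $N+|Y|-1+e$. Hence the number of leaves in $Y$ is

$$|Y|-N+1-\Big(e-\sum_{y\in Y}\max\{\delta(y,T)-2,0\}\Big).$$

Each tail contributes at most two to the parenthesis, and each path $y_1y_2y_3y_4$ at most three. The latter contributes three only if $T$ contains its three edges and none of its edges to $z_1$. In that case one of its vertices is a child of $v$, so $v\notin I$. Let $W'$ be the set of light vertices and put $\ell_0=|Y|-N+1-2|W|-3|W'|$. The number $\ell$ of leaves outside $C_B$ satisfies

$$\ell\ge\ell_0+|I\cap W'|.\tag{4}$$

With $K=\lambda(2+|W|)+\mu\ell_0$, inequalities (3) and (4) give $w(T)\ge K-\frac\lambda2\beta(S)$.

Conversely, let $I$ be $S$-admissible of maximum weight. Join every other principal vertex to $z_1$ through one connector, and take each tail as the path $vt_1t_2t_3$. For a light $v$, take $vy_1y_2y_3y_4$ if $v\notin I$, and take $z_1y_2y_1$ and $z_1y_3y_4$ otherwise.

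The remaining connectors become leaves. Attach one connector between $z_2$ and $z_3$ to $z_3$, and attach the second connector of each terminal in $S$ to that terminal. By admissibility, each of the others can be attached to a vertex of $\{z_1,z_2\}\cup(W\setminus I)$. All branch vertices of the resulting tree lie in this set. Its pattern is $S$, its leaves outside $C_B$ lie in $Y$, and (4) holds with equality. It therefore attains the bound. □

### 4.2 The hard instances

Fix a block-cutpoint graph, thresholds, and $r\ge1$ with $R_r\ne\emptyset$. We select *key blocks*, starting with a *root* of level $r$ taken from $R_r$.

A key block $B$ of level $i\ge1$ lies in $R_i$, so at least $d_B+1$ of its sides meet $R_{i-1}$. If $B$ is the root, choose $d_B+1$ of them. Otherwise choose $d_B$ of them that do not contain the root. In each chosen side pick a block of $R_{i-1}$ as a *child* of $B$. It is a key block of level $i-1$.

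The paths from the key blocks to their children form a subtree $F^*$ of $F$. Its other blocks have degree two in $F^*$ and are called *relays*. Let $A_B$ be the set of edges of $F^*$ at $B$. A key block has $|A_B|=d_B+1$ if its level is positive, and $|A_B|=1$ otherwise. The link pointing towards the root is called *upward*.

A *marking* $x$ selects at most one subset of $A_B$ for each key block $B$. For the MBV, marked sets must have even size. Let $2\le q\le n$. For each key block $B$ and each $P\subseteq A_B$, take an $n$-vertex graph $X_{B,P}$ whose independence number is $q-1$ if $P$ is marked and $q$ otherwise.

For every block $B$ of $F^*$ and every $P\subseteq A_B$, define a weighted graph $H_P$ and a number $\eta_B(P)$ as follows. The vertices of $X_{B,P}$ are heavy.

| Block | $H_P$ | $\eta_B(P)$ |
|---|---|---|
| Relay | $\lvert A_B\rvert-\lceil\lvert P\rvert/2\rceil$ isolated heavy vertices | $\lvert P\rvert\bmod2$ |
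| Key, MBV | $X_{B,P}$ and $\lvert A_B\rvert-\lceil\lvert P\rvert/2\rceil$ isolated heavy vertices | $(\lvert P\rvert\bmod2)+2[P\text{ marked}]$ |
| Key, MDS | $X_{B,P}$ and $\lvert A_B\rvert-\lvert P\rvert$ isolated light vertices | $2[P\text{ marked}]$ |

Form $H$ by joining different graphs $H_P$ completely to each other and adding the terminals $C_B$. For each $c\in A_B$, add a heavy vertex $\bar c$ adjacent to $c$ and to all vertices of those $H_P$ with $c\notin P$. For blocks outside $F^*$, take $W=\emptyset$. Apply Proposition 2 to each block and glue the results at the terminals. The graph $G$ so obtained has the prescribed block-cutpoint graph.

Let $\beta_P$ be the maximum weight of an independent set of $H_P$. An admissible set meets at most one $H_P$, so

$$\beta(S)=\max_{P\subseteq A_B}\{\beta_P+2|P\cap S|\}.\tag{5}$$

In each row of the table, $-\beta_P-|P|$ equals $\eta_B(P)$ plus a constant independent of $P$ and $x$. For $S\subseteq A_B$, the quantity $|S|-\beta(S)$ therefore equals, up to that constant,

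$$h_B(S)=\min_{P\subseteq A_B}\{\eta_B(P)+|P\triangle S|\}.\tag{6}$$

If $S$ is unmarked, then $P=S$ is optimal in (5) and (6), and $h_B(S)=\eta_B(S)$. If $S$ is marked, then $h_B(S)=2$ for the MBV and $h_B(S)=1$ for the MDS. In all cases $|h_B(S)-h_B(S')|\le|S\triangle S'|$.

Terminals outside $A_B$ do not affect $\beta$, so the links outside $F^*$ contribute nothing to the minimum of (1). For the other links use the identity $2\max\{u,v\}=u+v+|u-v|$. The optimal value on $G$ is then

$$K'+\tfrac\lambda2\Phi(x),\qquad \Phi(x)=\min_{(S_B)}\Big\{\sum_{B\in V(F^*)}h_B(S_B)+\sum_{c=BB'\in E(F^*)}[c\in S_B\triangle S_{B'}]\Big\},\tag{7}$$

where $S_B$ ranges over the subsets of $A_B$. The number $K'$ can be computed in polynomial time from $q$ and the graphs $X_{B,P}$, without knowing $x$.

Let $c=BB'$ be an edge of $F^*$. Consider the terms of $\Phi$ that belong to $c$ and to the component of $F^*-c$ containing $B$. Let $\psi(u)$ be their minimum when $[c\in S_{B'}]=u$. We say that $B$ *sends* the bit $u$ through $c$ if $\psi(1-u)=\psi(u)+1$. This depends only on the marks in that component. A block *receives* $U$ on a set of links if its neighbors send 1 through the links in $U$ and 0 through the other links of the set.

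**Proposition 3** *The following hold.*

(i) *A relay that receives a bit on one link sends the same bit through the other.*

(ii) *Suppose a key block $B$ has no mark and receives $U$ on $A_B\setminus\{c\}$. It can be made to send either bit through $c$ by marking at most one of $U$ and $U\cup\{c\}$.*

(iii) *Suppose a key block $B$ has no mark and receives $U$ on $A_B$, with $|U|$ even in the case of the MBV. Then marking $U$ increases $\Phi$.*

*Proof* If $B$ receives $U$ on $A_B\setminus\{c\}$, the components behind those links contribute a constant plus $|(S_B\setminus\{c\})\triangle U|$. Since $h_B$ changes by at most one per element, $\psi(0)$ and $\psi(1)$ equal $h_B(U)$ and $h_B(U\cup\{c\})$ up to a common constant. This gives (i).

In (ii), for the MBV, the odd set has value 1, and the even set has value 0 if unmarked and 2 if marked. For the MDS both sets have value 0, and marking either one raises it to 1.

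In (iii), the same argument shows that $\Phi$ equals $h_B(U)$ plus a quantity independent of the mark at $B$. □

### 4.3 Hiding the marks

The next statement is the minimax argument of [8, 12], applied to the independence number.

**Proposition 4** *Assume NP ⊄ P/poly. For every polynomial $\sigma$ and every $\varepsilon>0$ there are $2\le q\le n$ and distributions $D_0,D_1$ on $n$-vertex graphs, with independence numbers $q$ and $q-1$ respectively, such that every circuit $\Gamma$ of size at most $\sigma(n)$ satisfies*

$$\Pr_{D_1}[\Gamma\text{ accepts}]\ge\Pr_{D_0}[\Gamma\text{ accepts}]-\varepsilon.$$

*Proof* Suppose not, and fix $n$ and $q$. Consider the finite zero-sum game in which one player chooses $\Gamma$, the other chooses graphs $X_0,X_1$ of the two kinds, and the payoff is $\Gamma(X_0)-\Gamma(X_1)$. By the minimax theorem, under some distribution on circuits every $X_0$ is accepted with probability at least $\varepsilon$ greater than every $X_1$.

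By Hoeffding's inequality and a union bound over at most $2^{n^2}$ graphs, some sample of $O(n^2/\varepsilon^2)$ circuits estimates all these probabilities within $\varepsilon/3$. A threshold on the sample separates the two kinds of graphs with a circuit of polynomial size.

Separating them is NP-hard. The standard reduction turns a 3-CNF formula with $q$ clauses into a graph of independence number at most $q$, with equality exactly when the formula is satisfiable. It remains to join this graph completely to $q-1$ new independent vertices. □

Fix a block method with budgets $s_B$ and $r$ rounds, some of which may be empty. Terminals have degree two in our blocks, so every $\pi$ is a function of the pattern.

We let the solver act as follows. It chooses the first optimal pattern $S$ in a fixed order, and builds the tree by Proposition 2. If $B$ is a key block and $P=S\cap A_B$ is unmarked, it uses the first maximum independent set of $X_{B,P}$, the added isolated vertices of $H_P$, and the vertices $\bar c$ with $c\in P$. In all other cases it uses the first $S$-admissible set of maximum weight.

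Order the blocks with the key blocks first, by non-increasing level. Divide a run into $ra$ *steps*, one for each round and block, ordered by round and then by block. The *entry* of a step is the list of patterns returned for that block in that round. The number of possible entries is at most some $M$ that depends only on the block-cutpoint graph and the budgets. The *record* of a run is the sequence of entries, followed by the value of $\Phi$ that corresponds to the output under (7).

For an initial segment $\tau$ of a record, a set $P\subseteq A_B$ is *fresh* if no pattern $S$ returned for $B$ in $\tau$ has $S\cap A_B=P$.

Put $\varepsilon=M^{-ra}/(2a)$. Let $\sigma$ be a polynomial that bounds the size of the circuits in the next proof; it depends only on the method and the fixed data. Take $n,q,D_0,D_1$ from Proposition 4. For a marking $x$, draw the graphs $X_{B,P}$ independently, from $D_1$ if $P$ is marked and from $D_0$ otherwise. Let $p_x(\tau)$ be the probability that the record begins with $\tau$.

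**Proposition 5** *Suppose $x$ has no mark at $B$, and the marking $x'$ is obtained by marking a set $P\subseteq A_B$ that is fresh in $\tau$. Then $p_{x'}(\tau)\ge p_x(\tau)-\varepsilon$.*

*Proof* Fix all the graphs except $X_{B,P}$, and hard-wire the independent sets that the solver takes from them. Consider the circuit that reads $X_{B,P}$, builds $G$ and simulates the method step by step. It chooses patterns according to the values (5) for $x$, which depend only on $x$ and $q$. It rejects as soon as the record departs from $\tau$, and accepts when $\tau$ is completed. Since $P$ is fresh, it never needs an independent set of $X_{B,P}$, and so it has polynomial size.

For an input drawn from $D_0$, the simulation is the true run under $x$. Now let the input be drawn from $D_1$. Relative to the constant $K$, marking $P$ raises the cost of the patterns with $S\cap A_B=P$ and leaves the others unchanged. A first optimal pattern with $S\cap A_B\ne P$ therefore remains the first optimal pattern, and its tree is built by the same rule. So if the circuit accepts, the true run under $x'$ begins with $\tau$.

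Apply Proposition 4 and average over the fixed graphs. □

### 4.4 The minimum number of rounds

We can now postpone the choice of each bit until the block that receives it has spent a round without knowing it.

**Theorem 1** *Assume NP ⊄ P/poly. Fix a block-cutpoint graph $\mathcal T$, integer budgets $s_B\ge1$ and $r\ge1$. For the MBV let $d_B=\lfloor\log_2s_B\rfloor+1$. For the MDS suppose that the budgets are powers of two, and let $d_B=\log_2s_B$. A block method with these budgets and at most $r$ rounds exists for the graphs with $\mathrm{BC}(G)=\mathcal T$ if and only if $R_r=\emptyset$.*

*Proof* Sufficiency is Proposition 1. Suppose that $R_r\ne\emptyset$ and that a method exists. Note that $s_B<2^{d_B}$ for the MBV and $s_B=2^{d_B}$ for the MDS.

We build a marking $x$ and a record $\tau$, both initially empty, by two operations. The first appends the most probable next entry, which divides $p_x(\tau)$ by at most $M$. The second marks a fresh set at a key block without a mark, which decreases $p_x(\tau)$ by at most $\varepsilon$. They are applied at most $ra$ and $a$ times, respectively. Hence, throughout,

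$$p_x(\tau)\ge M^{-ra}-a\varepsilon>0.\tag{8}$$

A *fresh line* of $B$ in direction $c$ is a set $U\subseteq A_B\setminus\{c\}$ such that $U$ and $U\cup\{c\}$ are both fresh. A key block of positive level has $2^{d_B}$ disjoint pairs of this form in each direction. While $\tau$ contains fewer than $2^{d_B}$ calls to it, it thus has a fresh line in every direction.

We maintain the following conditions at the start of round $i$.

(a) No key block of level at least $i-1$ has a mark.

(b) Every key block $B$ of level at least $i$ has fewer than $2^{d_B}$ calls in $\tau$.

(c) Every key block of level $i-1$ receives, on its links in $F^*$ other than the upward one, a set that is a fresh line in the upward direction.

They hold for $i=1$, since a block of level zero has only its upward link in $F^*$.

In round $i$, first append the entries of the key blocks of level at least $i$, one at a time. This preserves (a) and (c). Stop at once if the block $B$ just recorded has reached $2^{d_B}$ calls, or if $i=r$, in which case $B$ is the root.

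*Case 1: we do not stop.* Then $i<r$ and (b) still holds. For each key block of level $i$, choose a fresh line in the upward direction. By (c) and Proposition 3(i) and (ii), we can mark fresh sets at its children so that it receives that line. Append the remaining entries of round $i$. None of them concerns a key block of level at least $i$, so the three conditions hold for $i+1$.

*Case 2: we stop at $B$.* This happens in round $r$ at the latest. The block $B$ is never called again, because either its budget or the rounds are exhausted. It has a fresh set $U$ that may be marked. For the MBV there are $2^{d_B}>s_B$ even subsets of $A_B$, and for the MDS there are $2^{d_B+1}>s_B$ subsets.

We make $B$ receive $U$ on all of $A_B$. Ask its neighbors in $F^*$ to send the corresponding bits, and propagate the requests away from $B$ as follows.

- A relay passes the request to its other neighbor.
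- A key block of level at least $i$ still satisfies (b), as it differs from $B$. It chooses a fresh line in the direction of $B$ and asks its other neighbors for the bits of that line. It then sends the requested bit by Proposition 3(ii).
- A key block of level $i-1$ is reached through its upward link. It sends the requested bit by (c) and Proposition 3(ii).

This marks only fresh sets, at most one per block and none at $B$. By (a), the blocks concerned had no mark before.

Append all remaining entries, and then the output. The method is correct, so the output corresponds to $\Phi(x)$ with certainty, and appending it does not change $p_x(\tau)$. The set $U$ is still fresh. Mark it, obtaining $x'$. By (8), on some instance with marking $x'$ the output corresponds to $\Phi(x)$. But $\Phi(x')>\Phi(x)$ by Proposition 3(iii), so the method errs on that instance. □

*Remark 1* With one call per block for the MBV, or two for the MDS, all thresholds are one and (2) removes the current leaves and isolated nodes of $F$. When every articulation vertex is a link, these are the layers used in [11]. Under the assumption of Theorem 1, their number is then optimal for each block-cutpoint graph.

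*Remark 2* Two blocks of threshold zero in one component of $F$ belong to every $R_i$. Under the same assumption, a block method for the MDS can therefore have budget one at no more than one block per component, whatever the other budgets and the number of rounds. The second subproblem in [11] cannot be dispensed with.

## 5 Bounds in terms of the number of blocks

We now look for the worst block-cutpoint graph when all budgets are equal.

**Proposition 6** *Let all thresholds equal $d\ge1$. Then $R_r=\emptyset$ for every block-cutpoint graph with $a$ blocks if and only if*

$$a\le(d+1)(1+d+\dots+d^{r-1}).\tag{9}$$

*Proof* Suppose a component of $F$ contains $k\ge1$ blocks of $R_i$. Take its smallest subtree containing all its blocks of $R_{i-1}$. The $k$ blocks have degree at least $d+1$ in this subtree, so it has at least $(d-1)k+2$ leaves, all in $R_{i-1}\setminus R_i$. Hence

$$|R_{i-1}|\ge d\,|R_i|+2\qquad\text{whenever }R_i\ne\emptyset.\tag{10}$$

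If $R_r\ne\emptyset$, iteration gives $a\ge d^r+2(1+d+\dots+d^{r-1})$, which exceeds the right side of (9) by one.

Conversely, this is the number of nodes of the rooted tree whose inner nodes have degree $d+1$ and whose leaves have depth $r$. If (9) fails, let $F$ be any tree on $a$ nodes containing it. By induction, the nodes of the rooted tree at depth at most $r-i$ belong to $R_i$. □

Table 1 combines Proposition 6 with Theorem 1. The worst-case number of rounds is $\lceil a/2\rceil$ in the first row and $\lceil\log_2(a/3+1)\rceil$ in the second.

**Table 1** Largest number of blocks for which $r$ rounds of a block method always suffice, assuming NP ⊄ P/poly

| Calls per block, MBV | Calls per block, MDS | $r=1$ | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|---|---|
| 1 | 2 | 2 | 4 | 6 | 8 |
| 2–3 | 4 | 3 | 9 | 21 | 45 |
| 4–7 | 8 | 4 | 16 | 52 | 160 |
| 8–15 | 16 | 5 | 25 | 105 | 425 |

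If only the total number of calls is limited, the few blocks that survive many rounds can be given large budgets.

**Proposition 7** *Both problems have block methods with at most $13a$ calls and $(1+o(1))\log a/\log\log a$ rounds. If NP ⊄ P/poly, every block method for either problem that makes $a^{O(1)}$ calls needs $(1-o(1))\log a/\log\log a$ rounds on some graph with $a$ blocks.*

*Proof* Run Algorithm 1 with threshold $i+1$ in round $i$. The proof of its correctness does not depend on the thresholds. By (10), $|R_i|\le a/(i+1)!$, so the algorithm has finished once $(i+1)!>a$. This gives the number of rounds. The number of calls is at most

$$\sum_{i\ge1}2^{i+1}\frac{a}{i!}=2(e^2-1)a<13a.$$

For the lower bound, fix $a$ and choose $d=O(\log a)$, $d\ge2$, such that the method makes at most $2^{d-1}$ calls. It respects the budgets corresponding to threshold $d$ for either problem. If it uses at most $r$ rounds on all graphs with $a$ blocks, Theorem 1 and Proposition 6 give $a\le3d^r$. Hence $r\ge\log(a/3)/\log d$. □

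## 6 Conclusions

Assuming NP ⊄ P/poly, the number of rounds that a block method needs is given by the pruning process (2), for all budgets in the MBV and for powers of two in the MDS. The leaf-by-leaf order of [11] is the case of threshold one. It cannot be shortened within its budgets when all articulation vertices are links, but doubling those budgets gives an exponential saving in the worst case.

The lower bound concerns deterministic exact methods whose calls involve single blocks and whose budgets do not grow with the sizes of the blocks. It does not apply to general Turing kernels. For MDS budgets that are not powers of two, it places the answer between the values for the two neighboring powers. The exact answer for those budgets, and the effect of allowing randomization or approximation, remain open.

## References

1. Bojikian, N., Firbas, A., Ganian, R., Hoang, H.P., Szilágyi, K.: Fine-grained complexity of computing degree-constrained spanning trees. arXiv:2503.15226 (2025)
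2. Burjons, E., Rossmanith, P.: Lower bounds for conjunctive and disjunctive Turing kernels. In: IPEC 2021, LIPIcs 214, pp. 12:1–12:17 (2021)
3. Cerrone, C., Cerulli, R., Raiconi, A.: Relations, models and a memetic approach for three degree-dependent spanning tree problems. Eur. J. Oper. Res. **232**, 442–453 (2014)
4. Cerulli, R., Gentili, M., Iossa, A.: Bounded-degree spanning tree problems: models and new algorithms. Comput. Optim. Appl. **42**, 353–370 (2009)
5. Cook, S., McKenzie, P., Wehr, D., Braverman, M., Santhanam, R.: Pebbles and branching programs for tree evaluation. ACM Trans. Comput. Theory **3**(2), Article 4 (2012)
6. Gargano, L., Hell, P., Stacho, L., Vaccaro, U.: Spanning trees with bounded number of branch vertices. In: Lecture Notes in Computer Science 2380, pp. 355–365. Springer, Berlin (2002)
7. Gargano, L., Rescigno, A.A.: An FPT algorithm for spanning trees with few branch vertices parameterized by modular-width. In: MFCS 2023, LIPIcs, Article 50 (2023)
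8. Impagliazzo, R.: Hard-core distributions for somewhat hard problems. In: FOCS 1995, pp. 538–545 (1995)
9. Jansen, B.M.P.: Turing kernelization for finding long paths and cycles in restricted graph classes. J. Comput. Syst. Sci. **85**, 18–37 (2017)
10. Krajíček, J., Pudlák, P., Sgall, J.: Interactive computations of optimal solutions. In: Lecture Notes in Computer Science 452, pp. 48–60. Springer, Berlin (1990)
11. Landete, M., Marín, A., Sainz-Pardo, J.L.: Decomposition methods based on articulation vertices for degree-dependent spanning tree problems. Comput. Optim. Appl. (2017). doi:10.1007/s10589-017-9924-7
12. Lipton, R.J., Young, N.E.: Simple strategies for large zero-sum games with applications to complexity theory. In: STOC 1994, pp. 734–740 (1994)
13. Melo, R.A., Samer, P., Urrutia, S.A.: An effective decomposition approach and heuristics to generate spanning trees with a small number of branch vertices. Comput. Optim. Appl. **65**, 821–844 (2016)
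14. Miller, G.L., Reif, J.H.: Parallel tree contraction and its application. In: FOCS 1985, pp. 478–489 (1985)
15. Nisan, N., Wigderson, A.: Rounds in communication complexity revisited. SIAM J. Comput. **22**, 211–219 (1993)
16. Witteveen, J., Bottesch, R., Torenvliet, L.: A hierarchy of polynomial kernels. arXiv:1902.11006 (2019)
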